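# The Number of Oscillators Needed to Realize a Transfer Function Matrix near the Quantum Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the oscillators that a stable quantum linear system needs in order to realize a given stable, strictly proper transfer function matrix with added noise within $\varepsilon$ of the quantum limit at all frequencies. The number is $(\nu/(4\pi^2)+o(1))\log^2(1/\varepsilon)$. The index $\nu$ is explicit, and equals the number of imaginary eigenvalues of a Hamiltonian matrix when these are simple. If $\nu=0$, the number is $O(\log(1/\varepsilon))$, and its exact coefficient is found for one output field when there are no imaginary eigenvalues. Moreover, if some stable realization uses only direct feedthrough quantum noise, then additional noises can always be removed, at the cost of a fixed number of oscillators, without increasing the noise spectrum at any frequency.

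## I. INTRODUCTION

A quantum linear system must preserve commutation relations. A transfer function matrix $G(s)$ obtained from a filter or controller design can therefore be built only by coupling it to quantum noise. The resulting physical realizability equations were given in [1].

Vuglar and Petersen [2] found the least number of noise channels for a fixed state-space model. They also gave a Riccati equation whose solvability allows $G(s)$ to be realized with only the unavoidable direct feedthrough noise. Thien, Vuglar and Petersen [3] related this equation to a J-spectral factorization of a matrix $\Phi_J(s)$ and to the frequency response condition $\det\Phi_J(i\omega)>0$. The effect of additional noises on controller performance is the subject of [4].

The results in [2], [3] count noise channels, and do not say how much noise reaches the output. At each frequency that noise has a quantum limit of the type due to Caves [5]. A minimal realization with only direct feedthrough noise can exceed this limit. We therefore ask how many oscillators are needed to come within $\varepsilon$ of the limit at all frequencies, and whether additional noise channels reduce this number.

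For stable, strictly proper $G(s)$ and stable realizations, we prove the following.

1. If $G(s)$ has a realization with only direct feedthrough noise, then additional noises save at most a fixed number of oscillators, whatever the accuracy (Theorem 1).
2. The number of oscillators is $(\nu/(4\pi^2)+o(1))\log^2(1/\varepsilon)$, with no genericity assumption on $G(s)$ (Theorem 2).
3. Under the frequency response condition of [3], $O(\log(1/\varepsilon))$ oscillators and only direct feedthrough noise suffice. If the determinant is negative somewhere, order $\log^2(1/\varepsilon)$ is necessary with any number of noises (Corollary 1). Under that condition, the exact constant is found for one output field (Theorem 3).

The closest quantitative results known to us concern the approximation of a prescribed function. The root-exponential rate for rational approximation of $|x|$ is due to Newman [6], and its sharp exponent to Vyacheslavov [7]; see also [8]. Mode counts for approximating bath spectra appear in [9]–[11], including a $\log^2$ law for gapless baths in [10]. In our problem $G(s)$ must be realized exactly, and the noise spectrum must obey two matrix inequalities. These inequalities make different channels interact, and the interaction determines $\nu$.

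Our lower bound adapts Newman's integral argument to a determinant. Theorem 1 uses the Schur complement description of Gaussian measurements [12], and was suggested by Gaussian matrix product states [13]. Reducing noise by frequency-dependent squeezing is a standard idea in interferometry [14].

Section II sets up the problem and proves three realization lemmas. Section III contains the main results, Section IV gives two examples, and Section V concludes.

## II. BACKGROUND AND PRELIMINARY RESULTS

### A. Quantum Linear Systems

As in [2], we consider systems with real coefficient matrices of the form

$$
\begin{aligned}
dx&=Ax\,dt+B_u\,du+B_v\,dv,\\
dy&=Cx\,dt+D\,dv,\qquad D=[\,I\;\;0\,].
\end{aligned}\tag{1}
$$

The state has $2k$ components and describes $k$ oscillators. The signal $u$, the vacuum noise $v$ and the output $y$ have even dimensions $n_u$, $n_v$ and $n_y=2m$. The first $n_y$ components of $v$ are the *direct feedthrough* noises, and the others are *additional* noises.

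With sizes determined by context, let

$$
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \Theta=I\otimes J,\qquad E=I\otimes\frac1{\sqrt2}\begin{bmatrix}1\\-i\end{bmatrix}.
$$

Then $[E\;\;\bar E]$ is unitary and $i\Theta=EE^\dagger-\bar EE^T$.

For a rational matrix $R$, put $R^\sim(s)=R(-\bar s)^\dagger$ and $R^\#(s)=\overline{R(\bar s)}$. We also view $R$ as a function of $\omega$ through $s=i\omega$. Then $R^\sim=R^\dagger$ and $R^\#(\omega)=\overline{R(-\omega)}$. A function of frequency is called *real* if $R^\#=R$. A rational matrix is *stable* if it is proper and has all its poles in $\operatorname{Re}s<0$.

### B. Physical Realizability

By [1, Theorem 3.4], the system (1) is physically realizable if and only if

$$
A\Sigma+\Sigma A^T+B_u\Theta B_u^T+B_v\Theta B_v^T=0,\qquad \Sigma C^T+B_v\Theta D^T=0\tag{2}
$$

holds with $\Sigma=\Theta$. Any nonsingular real skew-symmetric $\Sigma$ is equally good, since a state transformation turns it into $\Theta$.

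Throughout, $G$ is a real, stable, strictly proper $n_y\times n_u$ rational matrix of McMillan degree $n$.

**Definition 1.** An *implementation* of $G$ is a physically realizable system (1) with $A$ Hurwitz and $C(sI-A)^{-1}B_u=G(s)$. It is a *DF implementation* if it has only direct feedthrough noise, that is, if $D=I$.

Minimality is not required. Physical realizability in the sense of [3, Definition 2] means that there is a DF implementation with $n/2$ oscillators.

Let $W=D+C(sI-A)^{-1}B_v$. Equations (2) imply

$$
G\Theta G^\sim+W\Theta W^\sim=\Theta.\tag{3}
$$

The symmetrized spectrum of the added noise is $S=WW^\dagger$. Define the Hermitian matrix

$$
\Psi(\omega)=i\big(\Theta-G(i\omega)\Theta G(i\omega)^\dagger\big).
$$

It satisfies $\Psi^\#=-\Psi$ and $\Psi(\infty)=i\Theta$. By (3),

$$
S\pm\Psi=W(I\pm i\Theta)W^\dagger\ge0.\tag{4}
$$

Taking diagonal entries in an eigenbasis of $\Psi$ gives the quantum limit

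$$
\operatorname{tr}S\ge\operatorname{tr}|\Psi|,\qquad |\Psi|=(\Psi^2)^{1/2}.
$$

The choice $S=|\Psi|$ satisfies (4) and attains this limit, but it need not be rational.

**Definition 2.** The *excess noise* of an implementation is $\sup_\omega(\operatorname{tr}S-\operatorname{tr}|\Psi|)$. Let $K(\varepsilon)$ be the least number of oscillators in an implementation of $G$ with excess noise at most $\varepsilon$. Let $K_{\rm df}(\varepsilon)$ be the same minimum over DF implementations.

For a minimal realization $(A_G,B_G,C_G)$ of $G$, the matrices studied in [3] are

$$
\Phi_J=\Theta-G^\sim\Theta G,\qquad
H=\begin{bmatrix}A_G&-B_G\Theta B_G^T\\-C_G^T\Theta C_G&-A_G^T\end{bmatrix}.
$$

Standard determinant identities give, for $s=i\omega$,

$$
(-1)^m\det\Psi(\omega)=\det\Phi_J(s)=\frac{\det(sI-H)}{\det(sI-A_G)\det(sI+A_G^T)}.\tag{5}
$$

### C. Realization Lemmas

Write $\delta(R)$ for the McMillan degree. It is subadditive under sums and products and invariant under inversion. If $R_1,R_2$ are proper and $R_1(\infty)=I$, then $\delta(R_1^{-1}R_2)\le\delta([R_1\;R_2])$, and likewise after transposition.

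Let $R$ be rational and bounded on the imaginary axis. We write $\mathcal H(R)$ for the range of its Hankel operator. This space consists of the strictly proper stable parts of $Rg$, where $g$ ranges over rational vectors with $g^\sim$ stable. We use the following standard facts [15], [16].

- $\dim\mathcal H(R)$ equals $\delta(R)$ if $R$ is stable, and $\delta(R)/2$ if $R=R^\sim$.
- $\mathcal H([R_1\;R_2])=\mathcal H(R_1)+\mathcal H(R_2)$, and $\mathcal H(RQ)\subseteq\mathcal H(R)$ if $Q^\sim$ is stable.
- If $R\ge0$ on the axis, then $R=VV^\sim$ for a stable square $V$ with $\delta(V)=\delta(R)/2$. Consequently $\mathcal H(V)=\mathcal H(R)$.

The letter $c$ and the constants in $O(\cdot)$ depend only on $G$ and may change from line to line.

**Lemma 1.** In (a) and (b), $A$ need not be Hurwitz and the input $u$ may be absent.

(a) If the system (1) is observable and its transfer functions satisfy (3), then (2) holds for some real skew-symmetric $\Sigma$.

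(b) Suppose (2) holds with a real skew-symmetric $\Sigma$. Append a decoupled stable state if the order is odd, and pad $B_v$ and $D$ with zero columns. Then an arbitrarily small change in $B_v$ makes (2) hold with a nonsingular real skew-symmetric $\Sigma$.

(c) Let $W$ be real, square and stable, with $W(\infty)=I$, and let (3) hold. Then $W$ is the noise transfer function of a DF implementation with at most $(\delta([G\;W])+n)/2$ oscillators.

*Proof.* Put $B=[B_u\;B_v]$.

(a) We use the storage function argument of [17]. The dual system

$$
\dot\xi=A^T\xi+C^T\eta,\qquad \zeta=B^T\xi+[0\;D]^T\eta
$$

is controllable. For two trajectories starting from rest, consider

$$
\int_{-\infty}^t(\eta_1^T\Theta\eta_2-\zeta_1^T\Theta\zeta_2)\,dt'.
$$

By (3) and Parseval's identity, the integral over $\mathbb R$ vanishes for compactly supported trajectories. If $\xi_1(t)=0$, we can continue the first trajectory by zero and steer the second to rest, so the displayed integral vanishes. By bilinearity and skew-symmetry, it therefore equals $\xi_1(t)^T\Sigma\xi_2(t)$ for a skew-symmetric $\Sigma$. Differentiation gives (2).

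(b) Extend $\Sigma$ by zero to the appended state. The matrix $\Sigma_\tau=\Sigma+\tau\Theta$ is nonsingular for small $\tau>0$. The first $n_y$ columns of $B_v$ equal $\Sigma C^T\Theta$; replace them by $\Sigma_\tau C^T\Theta$. The second equation in (2) then holds with $\Sigma_\tau$. The first has a real skew-symmetric residual tending to zero with $\tau$. Write this residual as $-B'\Theta B'^T$ with $B'$ real, square and tending to zero, and put $B'$ in the added columns.

(c) Take a minimal realization of $[G\;W]$, of order $d$, and take $\Sigma$ from (a). Put $A_\times=A-B_vC$. If $\Sigma\xi=0$ and $B_u^T\xi=0$, then (2) gives

$$
B_v^T\xi=0,\qquad A_\times^T\xi=A^T\xi\in\ker\Sigma.
$$

Let $\mathcal R$ be the controllable subspace of either $(A,B_u)$ or $(A_\times,B_u)$. Then $\mathcal R^\perp\cap\ker\Sigma$ is $A^T$-invariant and annihilated by $B^T$, so it is zero. Thus $\mathcal R+\operatorname{range}\Sigma=\mathbb R^d$.

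For the first choice, observability gives $\dim\mathcal R=n$. Hence $r:=\dim\ker\Sigma\le n$. By the second choice, a complement of $\operatorname{range}\Sigma$ has a basis of the form

$$
Y_l=(a_lI-A_\times)^{-1}B_uu_l,\qquad a_l>0,\quad l=1,\dots,r.
$$

Define $b_l$ by $\Theta b_l=\begin{bmatrix}u_l\\-CY_l\end{bmatrix}$. Then

$$
(a_lI-A)Y_l=B\Theta b_l,\qquad CY_l+[0\;I]\Theta b_l=0.
$$

Append $r$ unobserved states with drift coefficients $-a_l$ and input rows $b_l^T$. The last two identities show that the enlarged system satisfies (2) with

$$
\Sigma'=\begin{bmatrix}\Sigma&Y\\-Y^T&Z\end{bmatrix},\qquad Y=[Y_1\cdots Y_r],\qquad Z_{jl}=\frac{b_j^T\Theta b_l}{a_j+a_l}.
$$

If $(\xi,\zeta)\in\ker\Sigma'$, the first block row gives $\zeta=0$ and $\Sigma\xi=0$. The second gives $Y^T\xi=0$, so $\xi=0$. The enlarged system is therefore a DF implementation of order $d+r\le d+n$. ∎

**Lemma 2.** Let $S$ be real, rational and Hermitian, with $S\ge\pm\Psi$ and $\operatorname{tr}S\le\operatorname{tr}|\Psi|+\varepsilon$ for all $\omega$. Then $K(3\varepsilon)\le\delta(S)/4+c$.

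*Proof.* The matrix $S_0=(I+\Psi^2)/2$ is real and satisfies $S_0\ge\pm\Psi$ and $S_0(\infty)=I$. Put

$$
S_1=\frac{\Omega^2S+\omega^2S_0}{\Omega^2+\omega^2}.
$$

For large $\Omega$ we have $\operatorname{tr}S_1\le\operatorname{tr}|\Psi|+2\varepsilon$. Also $S_1\ge\pm\Psi$, $S_1(\infty)=I$ and $\delta(S_1)\le\delta(S)+c$.

Factor $P=(S_1+\Psi)/2=VV^\sim$ with $\mathcal H(V)=\mathcal H(P)$. Since $P(\infty)=EE^\dagger$, we can normalize $V(\infty)=[E\;0]$. With $E'=\operatorname{diag}(E,E)$, the matrix $W=VE'^\dagger+V^\#E'^T$ is real and stable, and

$$
W(\infty)=[I\;0],\qquad WW^\dagger=P+P^\#=S_1,\qquad Wi\Theta W^\dagger=P-P^\#=\Psi.
$$

Since $\mathcal H(\Psi)\subseteq\mathcal H(G)$, we have $\mathcal H([G\;W])\subseteq\mathcal H(G)+\mathcal H(S_1)$. Thus $\delta([G\;W])\le n+\delta(S_1)/2$. Apply Lemma 1(a),(b) to a minimal realization of $[G\;W]$. This leaves $G$ unchanged and changes $S_1$ by an arbitrarily small amount, uniformly in $\omega$. ∎

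The last lemma constructs a source of frequency-dependent squeezed vacuum.

**Lemma 3.** Let $f$ be a strictly proper complex rational $m\times m$ matrix with $f^\#=f^\sim$ and $\sup_\omega\|f\|<1$. Put

$$
F=\bar EfE^\dagger+Ef^\sim E^T.\tag{6}
$$

There is a real, square, stable $T$ with

$$
T(\infty)=I,\quad T\Theta T^\sim=\Theta,\quad TT^\dagger=(I+F)(I-F)^{-1},\quad \delta(T)\le\delta(f).
$$

*Proof.* State feedback gives a stable right coprime factorization $f=b_1a_1^{-1}$ of order $\delta(f)$. The matrix $a_1^\sim a_1-b_1^\sim b_1$ is positive definite on the axis and at infinity. Its stable, stably invertible spectral factor can be realized with the same state and input matrices [16]. Dividing by that factor is another state feedback. We obtain a stable coprime factorization $f=ba^{-1}$, of order at most $\delta(f)$, with

$$
a^\sim a-b^\sim b=I,\qquad a(\infty)=I.
$$

Put $V=Ea+\bar Eb$ and $T=VE^\dagger+V^\#E^T$. Then

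$$
T=(I+F)R,\qquad R=EaE^\dagger+\bar Ea^\#E^T.
$$

Here $R$ commutes with $\Theta$, $F$ anticommutes with $\Theta$, and $R^\dagger(I-F^2)R=I$. These identities give $T^\dagger\Theta T=\Theta$, hence $T\Theta T^\dagger=\Theta$. They also give the formula for $TT^\dagger$.

It remains to bound the degree. We have $VV^\sim-V^\#(V^\#)^\sim=i\Theta$. By coprimeness, $V^\#$ has a stable left inverse $Q$. Therefore $V^\#=(VV^\sim-i\Theta)Q^\sim$, and $\mathcal H(V^\#)\subseteq\mathcal H(V)$. It follows that $\delta(T)=\delta(V)\le\delta(f)$. ∎

## III. MAIN RESULTS

### A. Removing the Additional Noises

**Theorem 1.** Suppose $G$ has a DF implementation with $k_0$ oscillators. Consider any implementation of $G$ with $k$ oscillators, any number of noises, and noise spectrum $S$. Then there is a DF implementation with at most $k+2k_0$ oscillators whose noise spectrum satisfies

$$
S'(\omega)\le S(\omega)\quad\text{for all }\omega.
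$$

In particular, $K(\varepsilon)\le K_{\rm df}(\varepsilon)\le K(\varepsilon)+2k_0$. If $G$ is physically realizable in the sense of [3], one can take $2k_0=n$.

*Proof.* We view the given implementation as the DF implementation driven by a mixed Gaussian field. We then replace that field by a pure field of no greater spectrum and almost the same degree.

**Claim 1.** Let $T$ be real, proper and rational, with $2m$ rows, $T\Theta T^\sim=\Theta$ and $T(\infty)=[I\;0]$. There is a real, proper, square $T'$ with no poles in $\operatorname{Re}s>0$ such that

$$
T'(\infty)=I,\qquad T'\Theta T'^\sim=\Theta,\qquad \delta(T')\le\delta(T)+1,
$$

and $T'T'^\dagger\le TT^\dagger$ at all but finitely many frequencies.

*Proof of the claim.* By Lemma 1(a),(b), $[T\;0]$ is the limit as $\tau\to0$ of

$$
T_\tau=[I\;0]+C(sI-A)^{-1}B_\tau.
$$

These realizations have order $d\le\delta(T)+1$ and satisfy (2) with nonsingular $\Sigma_\tau$. Below we exclude the frequencies at which $i\omega I-A$ is singular.

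Define $\hat C$ by $\Sigma_\tau\hat C^T+B_\tau\Theta=0$. The square matrix $\hat T=I+\hat C(sI-A)^{-1}B_\tau$ satisfies $\hat T\Theta\hat T^\sim=\Theta$, and its first $2m$ rows are $T_\tau$. Put

$$
\hat S=\hat T\hat T^\dagger,\qquad \hat F=I-2(\hat S+I)^{-1}.
$$

Then $\hat F$ is real and Hermitian, with $\|\hat F(\omega)\|<1$.

Write $\hat TE=E\alpha+\bar E\beta$. From $\hat T^\dagger\Theta\hat T=\Theta$ we get $\hat S\,i\Theta\,\hat TE=\hat TE$, that is,

$$
\hat S(E\alpha-\bar E\beta)=E\alpha+\bar E\beta.
$$

Hence $\hat FE=\bar E\hat f$ with $\hat f=\beta\alpha^{-1}$. Since $\alpha(\infty)=I$ and $\beta(\infty)=0$, the matrix $\hat f$ is strictly proper and has degree at most $d$. Since $\hat F$ is real and Hermitian, it has the form (6) with $\hat f^\#=\hat f^\sim$.

Let $f$ be the leading $m\times m$ block of $\hat f$. The corresponding $F$ is the leading $2m\times2m$ block of $\hat F$. (Physically, we condition on heterodyne measurement of the other outputs.) The Schur complement inequality gives

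$$
\tfrac12(I-F)=\big[(\hat S+I)^{-1}\big]_{11}\ge(T_\tau T_\tau^\dagger+I)^{-1}.
$$

Thus $(I+F)(I-F)^{-1}\le T_\tau T_\tau^\dagger$.

The rational matrix $f$ is bounded by one on the whole axis. Apply Lemma 3 to $(1-\tau)f$, and call the result $T'_\tau$. Convexity of $y\mapsto(1+y)/(1-y)$ on $(-1,1)$ gives

$$
T'_\tau T_\tau'^\dagger\le(1-\tau)T_\tau T_\tau^\dagger+\tau I.\tag{7}
$$

Let $q_\tau$ be the pole polynomial of $T'_\tau$, scaled to have a unit coefficient vector. Its product with any minor of $T'_\tau$ is a polynomial of degree at most $d$. By (7), these polynomials stay bounded at infinitely many points. Along a subsequence they all converge, and $q_\tau\to q\ne0$.

The limit $T'$ of $T'_\tau$ is real and rational, with $T'\Theta T'^\sim=\Theta$ and $T'T'^\dagger\le TT^\dagger$. In particular it is proper. All its minors have denominator $q$, so $\delta(T')\le d$ and there are no poles in $\operatorname{Re}s>0$. Finally, $T'(\infty)$ is a symplectic contraction, and so is orthogonal. Right multiplication by its inverse gives the required normalization. □

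Now let $W_0$ and $W$ be the noise transfer functions of the two given implementations. By (3), Claim 1 applies to $T=W_0^{-1}W$. Both $\mathcal H([G\;W_0])$ and $\mathcal H([G\;W])$ contain $\mathcal H(G)$, so

$$
\delta(T)\le\delta([W_0\;W])\le2k_0+2k-n.
$$

Put $W'=W_0T'$. It satisfies (3), $W'(\infty)=I$ and $W'W'^\dagger\le WW^\dagger$. The last inequality excludes poles on the axis, so $W'$ is stable and the inequality holds at every frequency. Moreover,

$$
\delta([G\;W'])\le\delta([G\;W_0])+\delta(T')\le2k+4k_0-n+1.
$$

Lemma 1(c) gives a DF implementation with at most $k+2k_0$ oscillators. ∎

### B. The Number of Oscillators

Fix $\omega_0\in\mathbb R$. From now on, $x=\omega-\omega_0$ denotes a frequency offset. By Rellich's theorem [18], near $\omega_0$ we can write

$$
\Psi=\sum_{j=1}^{2m}\lambda_ju_ju_j^\dagger
$$

with analytic eigenvalues and analytic orthonormal eigenvectors. Since $\det\Psi\not\equiv0$, each $\lambda_j$ vanishes at $\omega_0$ to a finite order $\alpha_j\ge0$. We call $j$ a *crossing* if $\alpha_j$ is odd. Its direction is *upward* if $\lambda_j$ has the sign of $x$ near $\omega_0$, and *downward* otherwise.

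**Definition 3.** List the orders of the upward crossings at $\omega_0$ as $p_1\le p_2\le\cdots$, and those of the downward crossings as $q_1\le q_2\le\cdots$. Pad the shorter list with $\infty$. Put

$$
\kappa_l=\min(p_l,q_l),\qquad \nu(\omega_0)=\sum_l\frac1{\kappa_l},\qquad \nu=\sum_{\omega_0\in\mathbb R}\nu(\omega_0).
$$

By (5), only finitely many frequencies contribute. If the imaginary eigenvalues of $H$ are algebraically simple, then $\nu$ is their number.

**Theorem 2.** Let $L=\log(1/\varepsilon)$. As $\varepsilon\to0$,

$$
\frac{\nu}{4\pi^2}L^2-O(L\log L)\;\le\;K(\varepsilon)\;\le\;\frac{\nu}{4\pi^2}L^2+O(L).
$$

If $G$ has a DF implementation, the same bounds hold for $K_{\rm df}(\varepsilon)$.

The proof uses two classical approximation results. We identify $\mathbb R\cup\{\infty\}$ with the unit circle through $z=(1+i\omega)/(1-i\omega)$.

**(W)** (Bernstein–Walsh [19].) Let $\Gamma$ be a finite union of disjoint closed arcs, other than the whole circle, and fix $N$. A fixed function analytic near $\Gamma$ can be approximated on $\Gamma$ within $\varepsilon^N$ by a polynomial in $z$ of degree $O(L)$. This polynomial is bounded by $\varepsilon^{-c}$ on the circle.

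**(G)** (Ganelius [20].) For each $a>0$ there is $c_a$ such that, for every $d\ge1$, there are $x_1,\dots,x_d>0$ with

$$
x^a\prod_{j=1}^d\left|\frac{x_j-x}{x_j+x}\right|\le c_a\,e^{-\pi\sqrt{ad}}\qquad(0\le x\le1).
$$

*Proof of Theorem 2.* The last assertion follows from Theorem 1. For the lower bound we extract from $S$ a scalar rational function that is very small on one side of each crossing and very large on the other. For the upper bound we construct spectra locally and join them.

*Lower bound.* Assume $\nu>0$. Take an implementation with $k$ oscillators and excess noise at most $\varepsilon$. Then $\delta(S)\le4k$ and $\|S\|\le c$.

Work near a crossing frequency $\omega_0$, and put $s_{jl}=u_j^\dagger Su_l$. By (4), $0\le s_{jj}-|\lambda_j|\le\varepsilon$. For $j\ne l$, the $2\times2$ principal minors of $S\pm\Psi$ give

$$
|s_{jl}|^2\le
\begin{cases}
\varepsilon^2,&\lambda_j\lambda_l>0,\\
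\varepsilon\big(\varepsilon+2\min(|\lambda_j|,|\lambda_l|)\big),&\lambda_j\lambda_l<0.
\end{cases}\tag{8}
$$

For each crossing $j$, put $\rho_j=(c_1\varepsilon)^{1/\alpha_j}$, where $c_1\ge1$ is a large constant. Let

$$
X=(\varepsilon,1/L)\setminus\bigcup_j[\rho_j/2,\,2\rho_j].
$$

For $|x|=e^{-t}\in X$, call the crossing $j$ *active* if $|x|>2\rho_j$. On the active indices, define the Hermitian matrix $R$ by

$$
(I+R)_{jl}=\frac{s_{jl}}{\sqrt{|\lambda_j\lambda_l|}}.
$$

An empty determinant is taken to be one.

**Claim 2.** If $c_1$ is large enough, then for $|x|\in X$,

$$
\|R\|\le\tfrac12,\qquad |\det R|\le c\,e^{-\mu(t)},\qquad\text{where }\mu(t)=\sum_l(L-\kappa_lt)_+.
$$

*Proof of the claim.* For active $j$, the number $\theta_j=\varepsilon/|\lambda_j|$ is as small as we wish when $c_1$ is large. By (8) and the diagonal estimate, $|R_{jl}|^2\le\theta_j\theta_l$ if $j,l$ have the same direction. Otherwise $|R_{jl}|^2\le3\min(\theta_j,\theta_l)$. This gives the norm bound.

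Put $a_j=(L-\alpha_jt)_+$. Then $\theta_j\le ce^{-a_j}$ for active $j$. Hence $|R_{jl}|\le ce^{-\ell(j,l)}$, where

$$
\ell(j,l)=
\begin{cases}
(a_j+a_l)/2&\text{for equal directions},\\
\max(a_j,a_l)/2&\text{for opposite directions}.
\end{cases}
$$

Define $\ell_y$ in the same way, with $a_j$ replaced by the indicator of $a_j>y$. Then $\ell=\int_0^\infty\ell_y\,dy$.

Let $y>\log c_1$, so that every crossing with $a_j>y$ is active. Fix one direction. Set $\chi_j=1$ if $j$ has that direction and $a_j>y$, and $\chi_j=0$ otherwise. In every case $\ell_y(j,l)\ge(\chi_j+\chi_l)/2$. Choosing the better direction, we obtain for every permutation $\phi$ of the active indices

$$
\sum_j\ell_y(j,\phi(j))\ge\#\{l:L-\kappa_lt>y\}.
$$

Here we used that the two lists in Definition 3 are sorted. Integration over $y$ gives $\sum_j\ell(j,\phi(j))\ge\mu(t)-c$. Expanding $\det R$ proves the claim. □

Let $Q_1^\circ$ have $j$th row $\operatorname{sign}(x)u_j^\dagger/|\lambda_j|$, and let $Q_2^\circ$ have $j$th column $u_j$, for active $j$. All other rows and columns of these $2m\times2m$ matrices are zero. There are rational matrices $Q_1,Q_2$ of degree $O(L)$ with

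$$
\|Q_1-Q_1^\circ\|+\|Q_2-Q_2^\circ\|\le\varepsilon^{2m+1}\qquad(|x|\in X),\tag{9}
$$

simultaneously at all crossing frequencies.

To construct them, fix small disjoint intervals around those frequencies and a large $N$. For each crossing $j$ at $\omega_0$, extend the analytic functions $|x^{\alpha_j}/\lambda_j|\,u_j^\dagger$ and $u_j$ by zero to the other intervals. Approximate them by (W), and multiply the approximants by $x^{-\alpha_j}\gamma_j$ and $\gamma_j$ respectively, where

$$
\gamma_j=\frac{x^{2M}}{x^{2M}+\rho_j^{2M}}.
$$

Choose $M$ to be a sufficiently large integer of order $L$. Both multipliers are bounded by $1/\varepsilon$ on $\mathbb R$. For $|x|\in X$, they are within $\varepsilon^N$ of $x^{-\alpha_j}$ and $1$ if $j$ is active, and within $\varepsilon^N$ of zero otherwise. Placing the products in row and column $j$ and summing over all crossings gives (9).

Now put

$$
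Y=Q_1SQ_2,\qquad h=\frac{\det(I-Y)}{\det(I+Y)}=\det\big(2(I+Y)^{-1}-I\big).
$$

By (8), $Y^\circ=Q_1^\circ SQ_2^\circ$ has bounded entries. Since $\|Q_1^\circ\|\le1/\varepsilon$, (9) gives $Y=Y^\circ+O(\varepsilon^{2m})$, and $\varepsilon^{2m}\le e^{-\mu(t)}$. The active block of $Y^\circ$ is similar to $\operatorname{sign}(x)(I+R)$, and its other entries vanish. Claim 2 therefore gives

$$
|\det(I-\operatorname{sign}(x)Y)|\le ce^{-\mu(t)},\qquad |\det(I+\operatorname{sign}(x)Y)|\ge\tfrac12.
$$

Thus $h$ is a well-defined nonzero rational function, with $\delta(h)\le\delta(Y)\le4k+O(L)$. Also

$$
\int_X\log\left|\frac{h(\omega_0-x)}{h(\omega_0+x)}\right|\frac{dx}x
\ge2\int_0^\infty\mu(t)\,dt-O(L\log L)=\nu(\omega_0)L^2-O(L\log L).\tag{10}
$$

The error term arises because the omitted values of $t\in[0,L]$ have total length $O(\log L)$, while $\mu=O(L)$.

As a function of $\omega$, $h$ is a constant times at most $2\delta(h)$ factors $(\omega-\zeta)^{\pm1}$. With $r=|\zeta-\omega_0|$, one factor contributes at most

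$$
\int_0^{1/L}\log\left|\frac{x+r}{x-r}\right|\frac{dx}x\le\int_0^\infty\log\left|\frac{x+1}{x-1}\right|\frac{dx}x=\frac{\pi^2}2
$$

to the left side of (10). For all but at most one crossing frequency, $r$ is bounded below and the contribution is $O(1/L)$. Summing (10) over the crossing frequencies gives

$$
\nu L^2-O(L\log L)\le\big(\pi^2+O(1/L)\big)\big(4k+O(L)\big).
$$

This is the lower bound.

*Upper bound.* Put $\nu(\infty)=0$.

**Claim 3.** Each $\omega_0\in\mathbb R\cup\{\infty\}$ lies in the interior of a closed arc $\Gamma$, independent of $\varepsilon$, with the following property. There is a Hermitian rational matrix $S_\Gamma$, bounded by $\varepsilon^{-c}$ on the circle, such that

$$
\delta(S_\Gamma)\le\frac{\nu(\omega_0)}{\pi^2}L^2+O(L)
$$

and, on $\Gamma$,

$$
S_\Gamma+c\varepsilon I\ge\pm\Psi,\qquad \operatorname{tr}S_\Gamma\le\operatorname{tr}|\Psi|+c\varepsilon.
$$

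For $\omega_0\in\{0,\infty\}$, the arc can be chosen symmetric and $S_\Gamma$ real.

*Proof of the claim.* When (W) is applied to a real function on a symmetric arc, averaging the polynomial $p$ with $p^\#$ makes it real. If there is no crossing at $\omega_0$, then $|\Psi|$ is analytic there. We apply (W) and take the Hermitian part.

Otherwise, put $g_l=(\lambda_j/x)^{1/2}u_j$, where $j$ is the $l$th upward crossing and the square root is analytic. Define $g_l'$ from the downward crossings using $-\lambda_j/x$. Missing vectors are zero. Near $\omega_0$,

$$
\begin{aligned}
\Psi&=x\sum_l(g_lg_l^\dagger-g_l'g_l'^\dagger)+\Psi_r,\\
|\Psi|&=|x|\sum_l(g_lg_l^\dagger+g_l'g_l'^\dagger)+|\Psi_r|,
\end{aligned}\tag{11}
$$

where $|\Psi_r|$ is analytic, and

$$
g_l^\dagger g_l'=0,\qquad \|g_l\|^2+\|g_l'\|^2\le c|x|^{\kappa_l-1}.\tag{12}
$$

At $\omega_0=0$ we need these functions to be real. The symmetry $\Psi^\#=-\Psi$ sends an eigenvalue branch $\lambda(x)$ to $-\lambda(-x)$, and so preserves the order and direction of crossings. For a fixed order $\alpha$ and direction, the sum $P=\sum|\lambda_j/x^\alpha|u_ju_j^\dagger$ is therefore real, analytic, nonnegative and of constant rank. Let the columns of $U$ be a real basis of $\operatorname{range}P(0)$. Use the columns of

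$$
(ix)^{(\alpha-1)/2}PU(U^TPU)^{-1/2}
$$

in place of the corresponding vectors $g_l$ or $g_l'$. They are real, and (11) and (12) still hold.

Fix $l$ and write $\kappa=\kappa_l$. Apply (G) with $a=\kappa/2$ and $d=\lceil L^2/(2\pi^2\kappa)\rceil$. Add one node $x_0=(2c_a^2\varepsilon)^{1/\kappa}$, and put

$$
\Pi(x)=\prod_{j=0}^d\frac{x_j-x}{x_j+x},\qquad
Z_l=\frac{x}{1-\Pi^2}\begin{bmatrix}1+\Pi^2&2\Pi\\2\Pi&1+\Pi^2\end{bmatrix}.
$$

Since $\Pi(-x)=1/\Pi(x)$, the matrix $Z_l$ is even. It has constant eigenvectors and eigenvalues $x(1\pm\Pi)/(1\mp\Pi)$. Hence

$$
\delta(Z_l)\le\frac{L^2}{\pi^2\kappa}+O(1).
$$

For $x>0$, both matrices $Z_l\pm x\operatorname{diag}(1,-1)$ have nonnegative diagonal and zero determinant. By evenness, both are nonnegative for all $x$.

The added node gives $1-|\Pi|\ge\min(x/x_0,x_0/x)$ for $x>0$. Thus $\|Z_l\|\le2(1+x^2)/x_0$. On $[x_0,1]$ we have $x^\kappa\Pi^2\le c_a^2\varepsilon$, and so $\Pi^2\le1/2$. Considering $x\ge x_0$ and $x<x_0$ separately, we obtain

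$$
x^{\kappa-1}\big((Z_l)_{11}-x\big)=\frac{2x^\kappa\Pi^2}{1-\Pi^2}\le4c_a^2\varepsilon\qquad(0<x\le1).\tag{13}
$$

By (11)–(13), on a small fixed arc the matrix

$$
\sum_l[g_l\;g_l']\,Z_l\,[g_l\;g_l']^\dagger+|\Psi_r|
$$

dominates $\pm\Psi$ and has trace at most $\operatorname{tr}|\Psi|+c\varepsilon$. The off-diagonal entries of $Z_l$ do not contribute to this trace, because $g_l^\dagger g_l'=0$.

Finally, keep the rational factors $Z_l/(1+x^2)$, which are bounded by $c/\varepsilon$. Use (W) to approximate $(1+x^2)^{1/2}[g_l\;g_l']$ and $|\Psi_r|$ within $\varepsilon^2$, taking a Hermitian approximant for the latter. This adds $O(\varepsilon)$ to the error and $O(L)$ to the degree. □

Cover the circle by the interiors of finitely many such arcs with distinct base points. Make the cover symmetric under $\omega\mapsto-\omega$, using $S_\Gamma^\#$ on the reflection of $\Gamma$. This is consistent with the degree bounds, since $\nu(-\omega_0)=\nu(\omega_0)$.

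Take a symmetric continuous partition of unity supported inside these arcs. Convolve it, in $\vartheta=\arg z$, with the normalized kernel $\cos^{2M}(\vartheta/2)$. The resulting trigonometric polynomials $\chi_\Gamma$ are nonnegative, sum to one, and are exponentially small in $M$ outside $\Gamma$. Some $M=O(L)$ therefore gives $\chi_\Gamma(1+\|S_\Gamma\|)\le\varepsilon$ outside $\Gamma$. For a suitable constant $c'$, the real matrix

$$
S=\sum_\Gamma\chi_\Gamma S_\Gamma+c'\varepsilon I
$$

then satisfies

$$
S\ge\pm\Psi,\qquad \operatorname{tr}S\le\operatorname{tr}|\Psi|+c\varepsilon,\qquad \delta(S)\le\frac{\nu}{\pi^2}L^2+O(L).
$$

Lemma 2 and a constant rescaling of $\varepsilon$ give the upper bound. ∎

### C. Frequency Response Condition

We can now relate the number of oscillators to the condition of [3],

$$
\det\Phi_J(i\omega)>0\quad\text{for all }\omega.\tag{14}
$$

By (5), it says that $H$ has no imaginary eigenvalues.

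**Corollary 1.** If (14) holds, then $G$ has a DF implementation and $K_{\rm df}(\varepsilon)=O(\log(1/\varepsilon))$. If $\det\Phi_J(i\omega)<0$ for some $\omega$, then $\nu>0$ and $K(\varepsilon)$ has exact order $\log^2(1/\varepsilon)$.

*Proof.* In the second case $\det\Psi$ changes sign, so there is a crossing and Theorem 2 applies. In the first case $\nu=0$, and it suffices to construct one DF implementation.

The matrix $\Psi$ is nonsingular with constant inertia on $[0,\infty]$. Hence there is a continuous $M$ on this interval with $M\Psi M^\dagger=i\Theta$. Since $U(m,m)$ is connected and $-i\Psi(0)$ is real and skew-symmetric, we can arrange that $M(0)$ has real entries and $M(\infty)=I$. Extend $M$ to a continuous real function on the circle, and replace it by a close real rational approximant. Then $\Xi=M(-i\Psi)M^\sim$ satisfies $\sup_\omega\|\Theta^{-1}\Xi-I\|<1$.

Such a rational matrix has a unique canonical Wiener–Hopf factorization [15]

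$$
\Xi=N_1\Lambda N_2^\sim,
$$

where $\Lambda$ is constant, $N_1^{\pm1}$ and $N_2^{\pm1}$ are stable, and $N_1(\infty)=N_2(\infty)=I$. Since $\Xi^\sim=-\Xi$ and $\Xi^\#=\Xi$, uniqueness shows that $N_1=N_2$ is real and that $\Lambda$ is real and skew-symmetric. Write $\Lambda=\Lambda_1\Theta\Lambda_1^T$.

Then $M^{-1}N_1\Lambda_1$ is a real square solution of (3), bounded on the axis. Multiply it by a real scalar Blaschke product to cancel its unstable poles, and then on the right by the inverse of its value at infinity, which is symplectic. Both operations preserve (3), and Lemma 1(c) applies. ∎

For one output field, the coefficient of $\log(1/\varepsilon)$ can be determined. Let $n_y=2$ and assume (14). Define $\sigma$ on $[0,\infty]$ by

$$
\sigma(\omega^2)=\operatorname{tr}|\Psi(\omega)|=\big((\operatorname{tr}\Psi)^2+4\det\Phi_J(i\omega)\big)^{1/2}.
$$

Thus $\sigma$ is the square root of a rational function that is positive on $[0,\infty]$. Put

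$$
\varrho=\inf_\Omega\exp\big(-1/\operatorname{cap}([0,\infty],\partial\Omega)\big),
$$

where $\Omega$ ranges over the domains of the Riemann sphere that contain $[0,\infty]$ and to which $\sigma$ extends holomorphically. The condenser capacity is normalized so that the annulus $r<|z|<1$ has capacity $1/\log(1/r)$. If $\sigma$ is not rational, it has branch points and $0<\varrho<1$.

Let $\Delta_d$ be the least uniform error in approximating $\sigma$ on $[0,\infty]$ by rational functions of degree at most $d$. The Gonchar–Stahl theorem, completed by Gonchar and Rakhmanov [21], applies to functions that continue analytically along all paths avoiding a finite set disjoint from the interval. It gives [8, Theorem 1]

$$
\lim_{d\to\infty}\Delta_d^{1/d}=\varrho^2.\tag{15}
$$

**Theorem 3.** Let $n_y=2$ and assume (14). If $\sigma$ is rational, then some DF implementation has zero excess noise. Otherwise,

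$$
K(\varepsilon)\sim K_{\rm df}(\varepsilon)\sim\frac{\log(1/\varepsilon)}{4\log(1/\varrho)}\qquad(\varepsilon\to0).
$$

*Proof.* For any implementation with $k$ oscillators, $\operatorname{tr}S$ is even and has degree at most $4k$. It is therefore a rational function of $\omega^2$ of degree at most $2k$. The excess noise is thus at least $\Delta_{2k}$.

Conversely, let $W_0$ be the noise transfer function of a DF implementation, and put

$$
q=\operatorname{tr}(W_0^\dagger W_0),\qquad w=E^TW_0^\dagger W_0E.
$$

These are even rational functions, and $w(\infty)=0$. Computing the trace and determinant of $\Psi=W_0i\Theta W_0^\dagger$ gives $\sigma^2=q^2-4|w|^2$. Hence $f_*=-2w/(q+\sigma)$ satisfies $\sup|f_*|<1$.

For scalar $f$, the condition $f^\#=f^\sim$ in Lemma 3 means that $f$ is even. With $T$ from that lemma and $W=W_0T$, direct calculation gives

$$
\operatorname{tr}WW^\dagger-\sigma
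=\frac{q(1+|f|^2)+4\operatorname{Re}(\bar wf)}{1-|f|^2}-\sigma
=\frac{(q+\sigma)|f-f_*|^2}{1-|f|^2}.
$$

Take $f=-2w/(q+r(\omega^2))$, where $r$ is a best approximant to $\sigma$ of degree at most $d$. For large $d$, Lemma 3 applies and $\delta(f)\le2d+c$. Lemma 1(c) gives a DF implementation with at most $d+c$ oscillators and excess noise at most $c\Delta_d^2$.

If $\sigma$ is rational, then $\Delta_d=0$ for large $d$. Otherwise (15) shows that both $\Delta_{2k}$ and $\Delta_k^2$ equal $\varrho^{4k+o(k)}$, which proves the result. ∎

## IV. EXAMPLES

### A. Example 1

Consider the one-oscillator system with

$$
A=\operatorname{diag}(-3,-2),\qquad B_u=2I,\qquad B_v=-I,\qquad C=D=I.
$$

It satisfies (2) with $\Sigma=J$. Thus

$$
G(s)=\operatorname{diag}\Big(\frac2{s+3},\frac2{s+2}\Big)
$$

is physically realizable in the sense of [3]. We find

$$
W=\operatorname{diag}\Big(\frac{s+2}{s+3},\frac{s+1}{s+2}\Big),\qquad
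\det\Phi_J(i\omega)=\frac{\omega^2+1}{\omega^2+9},\qquad
\sigma(z)=2\sqrt{\frac{z+1}{z+9}}.
$$

At $\omega=0$ this system exceeds the quantum limit by $1/36$. Since $\sigma$ is not rational, no implementation has zero excess noise.

Every admissible domain $\Omega$ omits a continuum joining $-9$ and $-1$. A conformal map takes the complement of $[0,\infty]$ to the unit disc and $[-9,-1]$ to $[0,1/2]$. By the extremal property of the Grötzsch ring,

$$
\log\frac1\varrho=\frac\pi2\,\frac{\mathbf K(\sqrt3/2)}{\mathbf K(1/2)}\approx2.009,
$$

where $\mathbf K$ is the complete elliptic integral of the first kind as a function of the modulus. By Theorem 3, the number of oscillators is asymptotically about $0.124\log(1/\varepsilon)$, with or without additional noises.

### B. Example 2

Let $G(s)=\frac{\gamma}{s+1}I_2$ with $\gamma>0$. Then

$$
\Psi=\Big(1-\frac{\gamma^2}{1+\omega^2}\Big)iJ.
$$

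For $\gamma\le1$, one oscillator attains the quantum limit, with $W=\frac{s+\sqrt{1-\gamma^2}}{s+1}I_2$.

For $\gamma>1$, there is one simple crossing in each direction at each of $\omega=\pm\sqrt{\gamma^2-1}$. Hence $\nu=2$. The matrix

$$
W_0=\operatorname{diag}\Big(\frac{s^2+\gamma^2-1}{(s+1)^2},\frac{s-1}{s+1}\Big)
$$

satisfies (3), so a DF implementation exists by Lemma 1(c). Theorem 2 gives

$$
K(\varepsilon)\sim K_{\rm df}(\varepsilon)\sim\frac1{2\pi^2}\log^2\frac1\varepsilon.
$$

Now detune this amplifier, so that $G(s)=\gamma((s+1)I-\beta J)^{-1}$ with real $\beta\ne0$. The eigenvalues of $\Psi$ become

$$
1-\frac{\gamma^2}{1+(\omega+\beta)^2},\qquad \frac{\gamma^2}{1+(\omega-\beta)^2}-1.
$$

There are still four simple crossings, but no two of opposite direction share a frequency. Hence $\nu=4$ and $K(\varepsilon)\sim\pi^{-2}\log^2(1/\varepsilon)$. Any fixed nonzero detuning doubles the asymptotic number of oscillators.

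## V. CONCLUSION AND FUTURE WORK

### A. Conclusion

For a stable, strictly proper transfer function matrix, we have determined the coefficient of $\log^2(1/\varepsilon)$ in the number of oscillators needed to approach the quantum noise limit uniformly in frequency. Each simple imaginary eigenvalue of $H$ contributes $1/(4\pi^2)$. Under the frequency response condition of [3], the number grows at most logarithmically. Whenever a DF implementation exists, excluding additional noises costs only a bounded number of oscillators.

### B. Future Work

Under (14), the exact coefficient of $\log(1/\varepsilon)$ remains open for more than one output field. We also do not know the smallest possible overhead in Theorem 1.
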